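# A Square-Root Law for Gated Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an entropy floor $\beta$ and a cross-entropy ceiling $\gamma$, the decoder that maximizes pass@$k$ is a tilted temperature, and it consults a verifier potential $V$ at each of its $n$ tokens. Because $V$ is expensive, practical decoders consult it only at positions chosen by a heuristic gate, and lose the optimality guarantee. We determine how many evaluations of $V$ the optimal decoder needs. Whenever $n(\gamma-\beta)\ge C\log^2 n$, the worst-case answer is, up to absolute constants,
$$
n\cdot\min\Big\{1,\ \sqrt{(\gamma-\beta)\min\{1,\gamma\}}\Big\}.
$$
The upper bound comes from a new sampler, Bisect-and-Repair Decoding (BRD). For every base model $p$ and every verifier, BRD returns an *exact* sample from the optimum $q^\star$ after at most $2+7\sqrt{n\,\mathrm{KL}(q^\star\|p)}$ evaluations in expectation. The lower bound holds for pass/fail verifiers and for approximate decoders. We also show that limiting lookahead to $\ell$ tokens costs $\Theta(n/\ell)$ evaluations, so a gate that never revises a token cannot save more than a constant factor. Finally, a variant of BRD tolerates errors of order $n^{-1/3}$ in the scaled potential, whereas token-by-token decoding tolerates only $n^{-1/2}$.

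## 1 Introduction

Papagiannis, Grama and Szpankowski (2026) pose decoding as the program
$$
\max_q\ \mathrm{pass@}k(q)\qquad\text{s.t.}\qquad H(q)\ge n\beta,\qquad \mathrm{CE}(q)\le n\gamma. \tag{PE}
$$
Here $H$ is the entropy of the generated sequence and $\mathrm{CE}$ is its cross-entropy against the base model $p$. They show that the optimum draws each token from $(p\,e^{\eta V})^{1/T}$, where the potential $V$ is the free energy of the continuations. This rule reads $V$ at every token. Their practical decoder, TMAD-Gated, does not. It scores continuations by lookahead only at uncertain or structurally critical positions, and it samples at low temperature elsewhere. No guarantee connects this gated decoder to (PE). That leaves open whether gating is compatible with optimality, and how sparse a gate can be.

There are two obstacles. First, the positions that matter are determined by $V$, so a gate seems to need the very values that it is meant to skip. Second, checking a whole draft at once does not obviously help. Rejection sampling can take a number of drafts exponential in $\mathrm{KL}(q^\star\|p)$. Correcting a rejected draft by the usual residual rejection step costs, on average, as much as sampling directly.

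We show that gating can be lossless, and that its cost is set by the two budgets. Write
$$
\Delta:=\gamma-\beta,\qquad \kappa:=\min\Big\{1,\sqrt{\Delta\min\{1,\gamma\}}\Big\}.
$$
The optimal number of evaluations per token is $\Theta(\kappa)$. The argument has two parts.

**1.** *Finding the tokens to change without inspecting the others.* BRD draws a draft and a random threshold. It locates by bisection a token at which the likelihood ratio $q^\star/p$ falls through the threshold, and replaces that token. Bisection need not find the first such token, and repairing an arbitrary one would bias the output. We pair upward and downward crossings in a way that can be computed locally and that preserves measure. This gives both exactness and the cost bound.

**2.** *Hiding the tokens that matter.* In the hard instances, a weak bias at every position masks rare prefixes at which an unlikely token leads to success. A decoder must find many of these prefixes, and each evaluation tests only a constant number of candidates.

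**Contributions.**

(i) *Exact decoding with sublinear verification (Section 3.1).* BRD samples $q^\star$ exactly with $O(1+\sqrt{n\,\mathrm{KL}(q^\star\|p)})$ evaluations. It needs no coverage, mixing or calibration assumption. Run in blocks, it uses only $n(1+O(\Delta^{1/4}))$ base-model steps (Theorem 1).

(ii) *Surprisal replaces length (Section 3.2).* The factor $n$ under the square root can be replaced by $n\gamma$ (Theorem 2).

(iii) *A matching lower bound (Section 3.3).* In the worst case $\Omega(n\kappa)$ evaluations are necessary, with no logarithmic gap (Theorem 3).

(iv) *Short lookahead and estimated potentials (Section 3.4).* A lookahead of $\ell$ tokens and an error $\delta$ in the scaled potential add $n/\ell$ and $n\delta$ evaluations. Both terms are necessary (Theorems 4 and 5).

**Related work.** Sampling from prefix marginals with $n$ queries is the reduction of Jerrum, Valiant and Vazirani (1986). Recent theory for process verifiers makes it robust through backtracking (Rohatgi et al., 2025) or particles (Golowich et al., 2026; Zhu and Lu, 2026). These methods evaluate the verifier at every position. Blockwise methods (Mudgal et al., 2024) skip positions, but matching the target by rejection then costs a block-level density ratio. Anari et al. (2025) obtain $\tilde O(\sqrt n)$ *parallel rounds* from an any-order oracle, using $O(n\log n)$ queries. We are not aware of an earlier bound on the *number* of evaluations that is both sublinear in $n$ and polynomial in the divergence. Appendix A lists the ideas that we borrow.

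## 2 Problem Formulation

Let $\mathcal W$ be a finite alphabet and $p$ a law on $\mathcal W^n$. All laws and prefixes are restricted to the support of $p$. For a prefix $h$, let $p(h)$ be the probability of its extensions, and let $w^t$ denote the first $t$ tokens of $w$. Logarithms are natural, and $c,C$ denote positive absolute constants.

A verifier is a map $U:\mathcal W^n\to[0,1]$. Put $u_q=\mathbb E_qU$ and $\mathrm{CE}(q)=-\mathbb E_q\log p(w)$. Since $\mathrm{pass@}k(q)=1-(1-u_q)^k$, program (PE) maximizes $u_q$. For prices $\lambda\ge0$ and $\mu>0$, the tilted temperature and its potential are
$$
q^\star(w)=\frac{p(w)^\lambda e^{\mu U(w)}}{Z},\qquad V(h)=\frac1\mu\log\sum_{w\text{ extends }h}p(w\mid h)^\lambda e^{\mu U(w)} .
$$
When $\lambda>0$, the temperature is $T=1/\lambda$ and the tilt is $\eta=\mu/\lambda$. The identity
$$
\mu u_q+H(q)-\lambda\,\mathrm{CE}(q)=\log Z-\mathrm{KL}(q\|q^\star)
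$$
shows that $q^\star$ solves (PE) at its own entropy and cross-entropy. For $0\le\beta<\gamma$, an instance $(p,U,\lambda,\mu)$ is *within budgets* $(\beta,\gamma)$ if $q^\star$ satisfies both constraints of (PE).

**Definition 1 (Calls and windows).** A decoder knows $p$, the prices and the budgets. It learns about $U$ only through *calls*. A call at a prefix $h$ with $|h|<n$ returns $(V(hx))_{x\in\mathcal W}$. The decoder maintains a committed prefix, which only grows and ends as the output. It has *window* $\ell\in\{1,\dots,n\}$ if, while $j$ tokens are committed, it calls only at prefixes shorter than $j+\ell$.

The token-by-token rule has window 1 and makes $n$ calls. Window $n$ imposes no restriction. Since $V(w)=U(w)$ on complete sequences, running the verifier counts as one call. We assume exact real arithmetic.

**Lemma 1 (One call gives a likelihood ratio).** *Let $g(h):=p(h)^{\lambda-1}e^{\mu V(h)}$. Then*
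$$
\frac{g(h)}{g(\varnothing)}=\frac{q^\star(h)}{p(h)},\qquad g(h)=\sum_xp(x\mid h)\,g(hx). \tag{1}
$$
*Within budgets, $K:=\mathrm{KL}(q^\star\|p)\le n\Delta$.*

*Proof.* The product $p(h)g(h)$ is the sum of $p(w)^\lambda e^{\mu U(w)}$ over the extensions of $h$, which gives (1). Also $K=\mathrm{CE}(q^\star)-H(q^\star)$. ∎

A call at $h$ therefore reveals $g(h)$ and every $g(hx)$, without any call at earlier positions.

## 3 Main Results

Sections 3.1 and 3.2 give the exact decoders, and Section 3.3 shows that they are optimal. Section 3.4 treats short windows and estimated potentials, and states the resulting minimax law.

### 3.1 Exact Gated Decoding

Let $\mathcal T_n$ be the binary tree of intervals with root $[0,n]$ in which $[i,j]$ splits at $\lceil(i+j)/2\rceil$. Its leaves are the intervals $[t-1,t]$. For a sequence $w$ and a threshold $y\ge0$, put
$$
\chi_t:=\mathbf 1\{y<g(w^t)\},\qquad 0\le t\le n .
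$$
An interval $[i,j]$ is *rising*, *falling* or *flat* according as $\chi_j-\chi_i$ equals $1$, $-1$ or $0$.

> **Algorithm 1: Bisect-and-Repair Decoding (BRD)**
>
> 1. Draw $w\sim p$ and $y\sim\mathrm{Unif}[0,g(\varnothing))$.
> 2. If $y<g(w)$, return $w$. Otherwise set $I\leftarrow[0,n]$, which is falling.
> 3. *Descend.* While $I$ is not a leaf, replace it by its falling child.
> 4. *Repair.* Let $I=[t-1,t]$ and $h=w^{t-1}$. Draw a token $x$ with probability proportional to $p(x\mid h)\,(g(hx)-g(h))_+$. Redraw $y\sim\mathrm{Unif}[g(h),g(hx))$ and $w\sim p(\cdot\mid hx)$. Now $I$ is rising.
> 5. *Climb.* While $I$ has a rising parent, replace it by that parent.
> 6. If $I$ is the root, return $w$. Otherwise replace $I$ by its sibling, which is falling, and go to line 3.

Values of $g$ are requested only when a test needs them, and the new suffix in line 4 is drawn only as far as needed. The sibling in line 6 may lie to the left, so one repair can trigger another at an earlier token. The following lemma controls this process.

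**Lemma 2 (Flow lemma).** *Let $A=S\sqcup A'$ and $B=E\sqcup B'$ carry finite measures, both written $\omega$, with $\omega(S)>0$. Let $\varphi:A\to B$ be a measure-preserving bijection. Let $R$ be a sub-Markov kernel from $B'$ to $A'$ that carries $\omega|_{B'}$ to $\omega|_{A'}$.*

*Start a chain from $\omega|_S/\omega(S)$. In state $a$, output $\varphi(a)$ if it lies in $E$. Otherwise move according to $R(\varphi(a),\cdot)$, aborting with the missing probability. Then the expected occupation measure is at most $\omega/\omega(S)$, and the output has sub-probability law $\omega|_E/\omega(S)$.*

*Proof.* Let $P$ be the transition kernel on $A$, set to zero on $\varphi^{-1}(E)$. The hypotheses give $\omega=\omega|_S+\omega P$. Iterating shows that $\nu:=\sum_{i\ge0}\omega|_SP^i\le\omega$. This is the first claim, and it implies that the chain stops almost surely.

Since $\nu=\omega|_S+\nu P$, the finite measure $\omega-\nu$ is invariant under $P$. It loses no mass under $P$, so it vanishes on $\varphi^{-1}(E)$. This is the second claim. ∎

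Let $D:=\sum_{t=1}^n\mathbb E_{q^\star}\mathrm{TV}\big(q^\star(\cdot\mid w^{t-1}),p(\cdot\mid w^{t-1})\big)$, where the conditionals are next-token laws.

**Theorem 1 (Square-root law. Proof in Appendix B).** *BRD halts almost surely and its output has law exactly $q^\star$. Its expected number of calls is at most*
$$
2+\min\Big\{7\sqrt{nK},\ \ 2\big(1+\lceil\log_2n\rceil\big)D\Big\}.
$$
*Run on consecutive blocks of $\ell$ tokens, BRD is exact and has window $\ell$. In expectation it then makes at most $2\lceil n/\ell\rceil+7\sqrt{nK}$ calls and draws at most $n+7\sqrt{n\ell K}$ tokens from $p$.*

For $n^{-2}\le\Delta\le1$, the window $\ell=\lceil\Delta^{-1/2}\rceil$ gives $O(n\sqrt\Delta)$ calls and $n(1+O(\Delta^{1/4}))$ base-model steps.

**Remark 1 (Sparse tilts).** The quantity $D$ is the expected number of rejections in speculative decoding (Yin et al., 2024). Speculative decoding evaluates the target at all $n$ positions to find them. BRD pays $O(\log n)$ calls per rejection. In particular, if the tilt changes the next-token law at only $s$ positions of each sequence, then $O(1+s\log n)$ calls suffice without knowing those positions.

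**Remark 2 (Other drafts and targets).** The proof uses only (1) and $g\ge0$, so it applies to any draft law and any target whose prefix masses can be queried. For example, a set of density $u$ in $\{0,1\}^n$ can be sampled exactly uniformly with $O(1+\sqrt{n\log(1/u)})$ prefix-counting queries. One may also draft from per-token temperature sampling, in which case $K$ is the divergence from that draft.

### 3.2 Confident Tokens Are Almost Free

When the model is usually confident, a sequence contains far fewer than $n$ real decisions. We recode the token tree so that each sequence lies at depth at most proportional to its surprisal, and run BRD on the recoded tree.

**Theorem 2 (Surprisal replaces length. Proof in Appendix C).** *For every window $\ell$ there is a decoder that, on every instance within budgets $(\beta,\gamma)$, samples exactly from $q^\star$ with an expected number of calls at most*
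$$
C\Big(\frac n\ell+\sqrt{n\gamma K}\Big)\le Cn\Big(\frac1\ell+\sqrt{\gamma\Delta}\Big).
$$

Confidence is thus worth a factor $\sqrt\gamma$. The recoding uses greedy rollouts of $p$, so its base-model cost is polynomial in $n$ and may exceed that of Theorem 1.

### 3.3 An Information-Theoretic Lower Bound

Write $\gamma_1:=\min\{1,\gamma\}$.

**Theorem 3 (Optimality. Proof in Appendix D).** *Suppose that $n\ge C$, $\Delta\le\min\{1,\gamma/2\}$ and $n\Delta\ge C\log^2n$. There are a base model, prices with $\lambda=1$, and a finite family of binary verifiers, all within budgets $(\beta,\gamma)$, with the following property. Suppose that on every member of the family a decoder's output law $Q$ satisfies at least one of these conditions:*

*(a) $\mathrm{TV}(Q,q^\star)\le1/2$;*

*(b) $Q$ is feasible for (PE) and $u_Q\ge u_{q^\star}-c/\log(2\gamma_1/\Delta)$.*

*Then on some member the decoder makes at least $c\,n\kappa$ calls in expectation.*

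The decoder may use any window and unlimited computation on $p$. The tolerance in (b) does not depend on $n$. For fixed budgets, solving (PE) to a small constant accuracy therefore takes as many calls, up to a constant factor, as sampling its optimum exactly.

### 3.4 Short Lookahead and Estimated Potentials

Call a fixed function $\hat V$ *$\delta$-accurate* if $\mu|\hat V(h)-V(h)|\le\delta$ at every nonempty prefix. It need not satisfy any Bellman equation. Calls now return $\hat V$, and the decoder knows $\delta$. Put $b:=\min\{\ell,\lceil1/\delta\rceil\}$.

**Theorem 4 (Estimated potentials. Proof in Appendix E).** *Let $\delta,\varepsilon\in(0,1]$. There is a decoder with window $\ell$ that always makes at most*
$$
\frac{Cn}{\varepsilon}\Big(\sqrt\Delta+\frac1\ell+\delta\Big)
$$
*calls. On every instance within budgets and for every $\delta$-accurate $\hat V$, its output law $Q$ satisfies*
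$$
\mathrm{TV}(Q,q^\star)\le\varepsilon+\tfrac\delta2\sqrt{\lceil n/b\rceil}.
$$

With $\ell\ge1/\delta$, the error is small once $\delta\ll n^{-1/3}$. Token-by-token decoding with $\hat V$ can have error $\Omega(\min\{1,\delta\sqrt n\})$ (Rohatgi et al., 2025). The gated decoder thus tolerates larger errors than the ungated one.

**Theorem 5 (Both terms are necessary. Proof in Appendix F).** *Let $n\ge C$, $n\Delta\ge\log n$ and $\delta\in[0,1]$. Suppose that a decoder with window $\ell$ is within total variation $1/4$ of $q^\star$ on every instance within budgets and for every $\delta$-accurate $\hat V$. Then its worst-case expected number of calls is at least $cn(1/\ell+\delta)$.*

Let $\mathcal N(\beta,\gamma,\ell,\delta)$ be the infimum of the worst-case expected number of calls over all such decoders.

**Corollary 1 (The cost of optimal decoding. Proof in Appendix F).** *Let $n\ge C$ and $n\Delta\ge C\log^2n$. For every window,*
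$$
\mathcal N(\beta,\gamma,\ell,0)=\Theta\big(n(\kappa+1/\ell)\big),
$$
*and an exact sampler attains this order. If moreover $\Delta\le1\le\gamma$, $\delta>0$ and $\delta^2\lceil n/b\rceil\le1/16$, then*
$$
\mathcal N(\beta,\gamma,\ell,\delta)=\Theta\big(n(\kappa+1/\ell+\delta)\big).
$$
*All implied constants are absolute.*

**Concluding Remarks and Discussion.** The optimum of (PE) can be sampled exactly with $O(\kappa)$ evaluations of the potential per token, and no smaller order suffices in the worst case. Reaching this rate requires the freedom to revise about $1/\kappa$ tokens. A gate that commits to each token immediately needs $\Omega(n)$ calls, however it uses the model's confidence.

These results concern the cost of using a potential and do not address learning it. They matter when a call is expensive, as with lookahead, a separate reward model or a model counter. We have not run experiments. The exact complexity remains open for $n\Delta=o(\log^2n)$, for errors larger than those in Corollary 1, and for estimated potentials when $\gamma$ is small.

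# Appendix

## A Expanded Related Work

*Speculative sampling.* The token law in our repair step is the residual distribution of Leviathan et al. (2023) and Chen et al. (2023). For $n=1$, BRD is their sampler. Block and hierarchical verification (Sun et al., 2025; Zhou et al., 2026) accept longer drafts but read the target at every drafted position.

The closest analysis is that of Anari et al. (2025), who bound parallel rounds by a sum of total variation distances over a binary recursion. We use a sum of the same kind. Their residual step makes one recursive sample in expectation however good the draft is, so it does not reduce the query count. BRD transports the rejected draft to the residual law, which makes the sum a bound on total work.

*Transportation.* The inequality $D\le\sqrt{nK/2}$ is the coupling argument of Marton (1986). Etesami et al. (2020) give an algorithmic form of concentration that changes few coordinates while examining each in turn. Theorem 1 bounds the number examined by the same order.

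*Borrowed tools.* The threshold $y$ is the auxiliary variable of rejection and slice sampling (Neal, 2003). Lemma 2 is a measure-theoretic form of the path-following argument in the involution principle of Garsia and Milne (1981). Appendix C uses the alphabetic codes of Gilbert and Moore (1959). Absorbing small counting errors by rejection, as in Appendix E, goes back to Jerrum, Valiant and Vazirani (1986).

*Verifier-guided generation.* Backtracking (Sinclair and Jerrum, 1989; Rohatgi et al., 2025) tolerates constant-factor errors in the value function, a regime that we do not improve. Madhow et al. (2026) accelerate rejection sampling for tilted Markov processes. Krasniqi et al. (2026) optimize a fixed verification stride in a model of verifier accuracy.

## B Proof of Theorem 1

### Step 1: Entries and exits

Give the pairs $(w,y)\in\mathcal W^n\times[0,\infty)$ the measure $p(w)\,dy$. The *entries* of a pair are its rising leaves, together with a symbol *start* if $\chi_0=1$. Its *exits* are its falling leaves, together with a symbol *end* if $\chi_n=1$.

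Let $A$ be the set of pairs with a marked entry, and $B$ the set of pairs with a marked exit. Each marked copy carries the measure $p(w)\,dy$. Both spaces have finite measure because $g$ is bounded. Let $S$ and $E$ be the parts marked *start* and *end*. Then $\omega(S)=g(\varnothing)$, and line 1 of BRD draws from $\omega|_S/\omega(S)$.

### Step 2: The matching

Fix $(w,y)$. The value $\chi_j-\chi_i$ of an internal interval is the sum of the values of its children, and all values lie in $\{-1,0,1\}$. Hence:

- a non-flat internal interval has exactly one non-flat child, of the same sign;
- a flat internal interval has either two flat children, or one rising and one falling child.

The non-flat intervals are therefore partitioned into vertical chains. Each chain runs from a non-flat leaf up to the root or to a child of a flat interval.

Chains that stop below the root come in sibling pairs, one rising and one falling. Match their leaves. The remaining entries and exits are matched according to $(\chi_0,\chi_n)$:

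- for $(1,1)$, match *start* with *end*;
- for $(1,0)$, match *start* with the leaf of the falling root chain;
- for $(0,1)$, match the leaf of the rising root chain with *end*;
- for $(0,0)$, nothing remains.

This defines a bijection $\varphi:A\to B$. It leaves $(w,y)$ unchanged, so it preserves measure.

Lines 2, 3, 5 and 6 compute $\varphi$. On the way from an entry to its exit, the variable $I$ visits exactly the intervals of the chains involved. Thus, for a fixed pair, *each non-flat interval is visited from exactly one entry*.

### Step 3: Exactness

Put
$$
g^{\pm}(h):=\sum_xp(x\mid h)\,\big(\pm(g(hx)-g(h))\big)_+ .
$$
Fix $h$ of length $t-1$, and consider pairs with $w^{t-1}=h$ marked at the leaf $[t-1,t]$. The exits among them have measure $p(h)g^-(h)$, and the entries have measure $p(h)g^+(h)$. These are equal by (1).

From any such exit, line 4 draws from the normalized restriction of $\omega$ to these entries. The repair kernel therefore carries $\omega|_{B'}$ to $\omega|_{A'}$. By Lemma 2, BRD halts and returns $w$ with probability $p(w)g(w)/g(\varnothing)=q^\star(w)$.

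### Step 4: The number of calls

Lines 1 and 2 use two calls. After that, each visit to an interval uses at most one:

- at a falling internal interval, one call gives $g$ at the split point;
- at a falling leaf, one call supplies the repair;
- at a rising interval, one call gives $g$ at the remaining endpoint of the parent.

By Lemma 2 and Step 2, the expected number of visits to $I=[i,j]$ while it is rising is at most
$$
\tau_I:=\frac{\mathbb E_p\big(g(w^j)-g(w^i)\big)_+}{g(\varnothing)}
=\mathbb E_{q^\star}\mathrm{TV}\big(q^\star(w_{i+1:j}\in\cdot\mid w^i),\ p(w_{i+1:j}\in\cdot\mid w^i)\big).
$$
By (1), the same bound holds for visits while it is falling. So the expected number of calls is at most $2+2\sum_I\tau_I$.

Let $K_I$ be the expected conditional KL divergence of the same block of tokens. Pinsker's and Jensen's inequalities give $\tau_I\le\sqrt{K_I/2}$. At depth $d$ there are at most $\min\{2^d,n\}$ intervals, and their $K_I$ sum to at most $K$ by the chain rule. Cauchy–Schwarz gives
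$$
\sum_{I\text{ at depth }d}\tau_I\le\sqrt{\min\{2^d,n\}\,K/2}. \tag{2}
$$
The last depth is $\lceil\log_2n\rceil$, and $2^d<n$ at all earlier depths. Summing the geometric series,
$$
2\sum_I\tau_I\le\sqrt{2nK}\,\Big(1+\frac1{1-2^{-1/2}}\Big)\le7\sqrt{nK}. \tag{3}
$$
Also $\tau_{[i,j]}\le\sum_{i<t\le j}\tau_{[t-1,t]}$, by subadditivity of the positive part. Each depth therefore contributes at most $D$ to $\sum_I\tau_I$, which gives the other bound.

### Step 5: Blocks

Apply BRD to each of the $M=\lceil n/\ell\rceil$ blocks, conditionally on the committed prefix. Each block is exact, so the committed prefix is always distributed according to $q^\star$.

Let block $i$ have length $\ell_i$ and expected conditional divergence $K_i$. Then $\sum\ell_i=n$ and $\sum K_i=K$. The expected number of calls is at most
$$
\sum_i\big(2+7\sqrt{\ell_iK_i}\big)\le2M+7\sqrt{nK}.
$$

The initial drafts use $n$ tokens. Further tokens are drawn from $p$ only when $I$ is a rising left child, and then only the tokens of its sibling. Their number is at most $|I|$, which is at most $2\ell/2^d$ at depth $d$. By (2), the expected number of extra tokens is at most
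$$
\sum_i\sum_{d\ge0}\frac{2\ell}{2^d}\sqrt{2^dK_i/2}\le4.9\,\ell\sqrt{MK}\le7\sqrt{n\ell K},
$$
where we used $M\ell\le2n$. ∎

## C Proof of Theorem 2

We use the following result of Gilbert and Moore (1959). For positive probabilities $\pi_1,\dots,\pi_r$ summing to one, there is a binary tree whose leaves appear in this order and in which leaf $j$ has depth at most $\log_2(1/\pi_j)+2$.

**The recoded tree.** Cut the horizon into windows of $\ell$ tokens, and consider a window ending at position $e$. Write $[h]$ for the set of extensions of $h$.

Given $h$ with $|h|<e$, let $z$ be its greedy completion under $p$ to length $e$. Partition $[h]$ by the first departure from $z$:
$$
C_j=[z^{j-1}]\setminus[z^j]\quad(|h|<j\le e),\qquad C_{e+1}=[z].
$$
Discard empty cells. Arrange the others in a Gilbert–Moore tree for the probabilities $p(C_j)/p(h)$. Give each $C_j$ with $j\le e$ the children $[z^{j-1}x]$ for $x\ne z_j$. Repeat the construction below each child whose prefix is shorter than $e$.

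**Depth.** Let a completion of the window have conditional probability $P$ and contain $d$ non-greedy tokens. Each such token has probability at most $1/2$, so $d\le\log_2(1/P)$.

Its path passes through at most $d+1$ Gilbert–Moore trees and $d$ further edges. The cell probabilities along the path have product at least $P$. Its depth is therefore at most
$$
\log_2(1/P)+2(d+1)+d\le4\log_2(1/P)+2 .
$$
Summed over all windows, the expected depth under $q^\star$ is at most $6n\gamma+2\lceil n/\ell\rceil$.

**Simulating calls.** Define $g$ on a node $X$ as $Zq^\star(X)/p(X)$. Then (1) holds on the recoded tree, and $Zq^\star([h])=p(h)g(h)$ is available from one call.

A union of consecutive cells has the form $[z^i]\setminus[z^j]$ or $[z^i]$. The values of $g$ at a binary node and its children thus need at most three calls. The values at $C_j$ and its children need one call, at $z^{j-1}$. Each call on the recoded tree therefore costs at most three original calls, all inside the window.

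**The decoder.** Extend the leaves by chains of single children. In each window, run BRD on successive groups of $\Lambda=\lceil\gamma\ell\rceil$ levels until the window's tokens are determined. The output is exact by Theorem 1. The expected number $M$ of runs satisfies
$$
M\le\lceil n/\ell\rceil+\frac{6n\gamma+2\lceil n/\ell\rceil}{\Lambda}\le\frac{12n}\ell .
$$
By the chain rule, the conditional divergences of the runs have expected sum $K$. By Theorem 1 and Cauchy–Schwarz, the expected number of calls is at most $3(2M+7\sqrt{\Lambda MK})$.

Now $\Lambda M\le12(n\gamma+n/\ell)$ and $\sqrt{Kn/\ell}\le K+n/\ell$. Finally $K\le\sqrt{n\gamma K}$, because $K\le n\gamma$. These three inequalities give the stated bound. ∎

## D Proof of Theorem 3

Set
$$
K_0=n\Delta,\qquad m=\Big\lfloor\frac{n\gamma_1}4\Big\rfloor,\qquad \theta=\frac1{100}\sqrt{\frac\Delta{\gamma_1}},\qquad s=\Big\lfloor\frac{m\theta^2}{\log(1/\theta)}\Big\rfloor,\qquad \sigma=\frac{4s}{m\theta}.
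$$
The hypotheses give $\Delta\le\gamma_1$ and $1/\theta\le100\sqrt n$. For $C$ large enough,
$$
\theta,\sigma\le\frac1{100},\qquad \frac{K_0}{50000}\le m\theta^2\le\frac{K_0}{40000},\qquad m\theta\ge\frac{n\kappa}{500},\qquad s\ge100+2\log n. \tag{4}
$$

### Step 1: The hard family

A sequence has three segments, which are independent under $p$.

The *main segment* has $m$ independent tokens from $\{0,1,\star\}$, with $p(\star)=\theta^2$ and $p(0)=p(1)=(1-\theta^2)/2$. Give each prefix shorter than $m$ an independent hidden type. The type is *special* with probability $\sigma$, and is $0$ or $1$ with probability $(1-\sigma)/2$ each.

Read a string from the left while maintaining a product $G$, initially $1$, and a number of *hits*, initially $0$. The empty prefix is *live*. At a live prefix $h$:

- a token $x\in\{0,1\}$ multiplies $G$ by $1+\theta$ if $h$ has type $x$, and by $1-\theta$ otherwise;
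- the token $\star$ is a hit if $h$ is special, and otherwise makes the prefix *dead*.

A prefix becomes *frozen* once it has $s$ hits or $G\ge e^{2m\theta^2}$. Prefixes that are neither dead nor frozen are live. Nothing changes after death or freezing.

Define $r(\varnothing)=1$. A live step with a token in $\{0,1\}$ multiplies $r$ by $(1\pm\theta)/(1-\theta^2)$, with the same sign as for $G$. A hit multiplies $r$ by $1/\theta$, and death multiplies it by $0$.

Then $p(h)r(h)$ are the prefix masses of a probability law. At a live prefix, its next-token probabilities for $(0,1,\star)$ are
$$
\Big(\tfrac{1\pm\theta}2,\tfrac{1\mp\theta}2,0\Big)\ \text{ for types }0,1,\qquad
\Big(\tfrac{1-\theta}2,\tfrac{1-\theta}2,\theta\Big)\ \text{ for special prefixes.}
$$
Moreover,
$$
r\le2e^{2m\theta^2}(1-\theta^2)^{-m}\theta^{-s}\le2e^{5m\theta^2}\le e^{K_0-2}.
$$

Put $u=e^{2-K_0}$. A nonzero value of $u\,r(w^m)$ is determined by the numbers of plus signs, minus signs and hits. Over all type assignments, these values cut $[0,1]$ into at most $(m+1)^3+1$ intervals. The *second segment* uses $O(\log n)$ bits to name one of these intervals, with probability equal to its length. Set $U=1$ exactly when the named interval lies in $[0,u\,r(w^m)]$.

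The remaining tokens are independent *padding*, which $U$ ignores. Their law is fixed in Step 3.

We have $p(U=1\mid h)=u\,r(h)$ for $|h|\le m$. Hence $q:=p(\cdot\mid U=1)$ has prefix masses $p(h)r(h)$ on the main segment, and $\mathrm{KL}(q\|p)=K_0-2$. With $\lambda=1$,
$$
e^{\mu V(h)}=1+(e^\mu-1)\,p(U=1\mid h),\qquad q^\star=(1-\xi)q+\xi p,\qquad \xi=\frac1{1+(e^\mu-1)u}. \tag{5}
$$

### Step 2: The target makes $s$ hits

Let $F$ be the set of sequences with $s$ hits. Draw the types, and then draw $w\sim q$. Along $w$, the type of the current prefix is independent of the past. Each live step is therefore a hit with conditional probability $\sigma\theta$, and no step causes death.

Each step multiplies $G$ by a factor of conditional mean at most $1+\theta^2$. By Markov's inequality, $G$ ends at or above $e^{2m\theta^2}$ with probability at most $e^{-m\theta^2}\le e^{-s}$.

Outside this event, $w\notin F$ requires $m$ live steps with fewer than $s$ hits. Since $m\sigma\theta=4s$, the Chernoff bound gives $\Pr[\mathrm{Bin}(m,\sigma\theta)<s]\le e^{-s}$. So the mean of $q(F^c)$ over the types is at most $2e^{-s}$. With probability at least $1/2$,
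$$
q(F^c)\le4e^{-s}. \tag{6}
$$

### Step 3: Meeting the budgets

Let $H_0$ be the entropy of the first two segments under $q$. Since $\beta\ge\gamma/2$,
$$
H_0\le m\log3+O(\log n)\le\min\{n,n\beta\}-1 .
$$
By pigeonhole there is an integer $0\le j\le n\beta-1$ with the following property: the set $\mathcal G$ of type assignments satisfying (6) and $H_0\in[j,j+1)$ has probability at least $1/(2n)$. Our family of verifiers is $\mathcal G$.

Choose the padding to have total entropy $n\beta+\frac12-j$. It has at least $n/2$ tokens, so an alphabet whose size depends only on $\gamma$ suffices. For each member of $\mathcal G$,
$$
H(q)\ge n\beta+\tfrac12,\qquad \mathrm{CE}(q)=H(q)+K_0-2\le n\gamma-\tfrac12 .
$$
The family is finite, and $q^\star\to q$ as $\mu\to\infty$. Fix one $\mu$ for which every member is within budgets and $\xi\le1/K_0$.

### Step 4: A good decoder makes $s$ hits

We claim that $Q(F)\ge3/8$ on every member. Under (a), this follows from $q^\star(F)\ge1-\xi-4e^{-s}\ge7/8$.

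Under (b), feasibility gives $\mathrm{KL}(Q\|p)\le K_0$. By (4) and the bound $\log(1/\theta)\le7\log(2\gamma_1/\Delta)$, the tolerance in (b) is at most $s/(4K_0)$ when $c$ is small enough. Hence
$$
u_Q\ge1-\frac1{K_0}-\frac s{4K_0}.
$$
Let $X=\{U=1\}\setminus F$ and $f=(K_0-2)U+s\mathbf 1_X$. By (6), $\mathbb E_pe^f\le1+1+4$. The Gibbs variational inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|p)+\log\mathbb E_pe^f$ gives
$$
(K_0-2)u_Q+sQ(X)\le K_0+\log6 .
$$
Thus $Q(X)\le1/4+5/s\le0.3$, and $Q(F)\ge u_Q-Q(X)\ge3/8$.

### Step 5: Each call tests few prefixes

Run the decoder on random types, without conditioning on $\mathcal G$. We answer each call with extra information. Walk along the queried string from the root, for as long as the current prefix $h$ is live and shorter than $m$. If the type of $h$ has not yet been exposed, act as follows.

1. If the next token is $x\in\{0,1\}$ and no earlier walk left $h$ by $1-x$, reveal only whether $h$ has type $x$.
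2. If the next token is $x\in\{0,1\}$ and an earlier walk left $h$ by $1-x$, *expose* the type of $h$.
3. If the next token is $\star$, or the string ends at $h$, *expose* the type of $h$.

This information determines $p(U=1\mid\cdot)$ at every one-token extension of the queried string. By (5), it determines the answer to the call.

Each revelation concerns a single type, so the types remain independent given the history. An unexposed type has been conditioned on at most one event, of the form "equals $x$" or "differs from $x$". Every exposure therefore finds a special prefix with conditional probability at most
$$
\frac{\sigma}{(1+\sigma)/2}\le2\sigma .
$$

A walk makes at most two exposures that find a non-special prefix. Indeed, after an exposure under rule 2 the walk is among prefixes never visited before, so rule 2 cannot apply again. A non-special exposure under rule 3 ends the walk.

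Let $N=\lfloor m\theta/200\rfloor$, and perform one more walk along the decoder's output. Suppose the decoder outputs a member of $F$ after fewer than $N$ calls. Then at least $s$ special and at most $2N$ non-special prefixes have been exposed. So at least $s$ of the first $2N+s$ exposures were special. This has probability at most
$$
\binom{2N+s}s(2\sigma)^s\le\Big(\frac{16eN}{m\theta}+2e\sigma\Big)^s\le e^{-s}.
$$
Conditioned on $\mathcal G$, the probability is at most $2ne^{-s}\le1/8$. It is therefore at most $1/8$ for some member of $\mathcal G$.

On that member $Q(F)\ge3/8$, so the decoder makes at least $N$ calls with probability at least $1/4$. By (4), $N/4\ge cn\kappa$. ∎

## E Proof of Theorem 4

Define $\hat g$ from $\hat V$ as in Lemma 1, and put $\hat g(\varnothing)=\sum_xp(x)\hat g(x)$. Then $e^{-\delta}g\le\hat g\le e^\delta g$. With $a=e^{-2\delta}$,
$$
a\sum_xp(x\mid h)\hat g(hx)\le\hat g(h). \tag{7}
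$$
Define $\hat g^\pm$ as in Appendix B. Entries and exits at a prefix no longer balance. We add exits through a random horizon, and discard the surplus.

**One attempt.** Work in blocks of $b$ tokens. Consider a block of length $b'\le b$ after a committed prefix $h_0$. Measure positions and probabilities from $h_0$.

Draw an independent horizon $L\in\{0,\dots,b'\}$ with $\Pr[L\ge t]=a^t$ for $t\le b'$. Run BRD on the first $L$ positions, using $\hat g$ and the tree $\mathcal T_L$, with three changes.

1. Where BRD would return, return only if $L=b'$. Otherwise go to a repair at $h=w^L$. When $L=0$, this happens immediately.
2. Carry out a repair at $h$ with probability
$$
\rho(h)=\frac{a\,\hat g^+(h)}{a\,\hat g^-(h)+(1-a)\hat g(h)},
$$
and otherwise abort the attempt.
3. After a repair at position $t$, redraw $L$ conditionally on $L\ge t$, and climb from $[t-1,t]$ in the new tree.

Inequality (7) says that $\rho(h)\le1$.

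Apply Steps 1 and 2 of Appendix B for each value of $L$, weighting the measure by the law of $L$. Let $E$ consist of the *end* marks with $L=b'$. The other *end* marks belong to $B'$.

At a prefix $h$ of length $t-1<b'$, the exits and entries have respective measures
$$
p(h)\,a^{t-1}\big(a\,\hat g^-(h)+(1-a)\hat g(h)\big)\qquad\text{and}\qquad p(h)\,a^t\hat g^+(h).
$$
The second is $\rho(h)$ times the first, so Lemma 2 applies. The attempt returns $w$ with probability $a^{b'}p(w)\hat g(w)/\hat g(h_0)$. Since $\delta b\le2$, it succeeds with probability at least $a^be^{-2\delta}\ge e^{-6}$.

**Cost of a block.** By Lemma 2, the expected number of *end* exits is at most $e^{2\delta}$, and each costs at most one call. For an interval $I=[i,j]$,
$$
\frac{\mathbb E_p|\hat g(w^j)-\hat g(w^i)|}{\hat g(h_0)}\le e^\delta\big(2\tau_I+2(e^\delta-1)\big),
$$
where $\tau_I$ refers to the true $g$, conditionally on $h_0$.

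Each tree $\mathcal T_L$ has fewer than $2b$ intervals, and $\delta b\le2$. By (3), an attempt makes $O(1+\sqrt{b'K(h_0)})$ calls in expectation, where $K(h_0)$ is the true conditional divergence of the block. Repeat attempts until one succeeds. This multiplies the expected cost by at most $e^6$.

**Accuracy.** The resulting block law is $\hat q(\cdot\mid h_0)\propto q^\star(\cdot\mid h_0)\,e^{\zeta}$ for a function $\zeta$ with $|\zeta|\le\delta$. Hoeffding's lemma gives
$$
\mathrm{KL}\big(q^\star(\cdot\mid h_0)\,\|\,\hat q(\cdot\mid h_0)\big)=\log\mathbb Ee^\zeta-\mathbb E\zeta\le\delta^2/2,
$$
with expectations under $q^\star(\cdot\mid h_0)$. There are $M=\lceil n/b\rceil$ blocks. The chain rule and Pinsker's inequality give $\mathrm{TV}(\hat q,q^\star)\le\delta\sqrt M/2$.

**Capping the calls.** Define an ideal process by reweighting each block's transcript by the ratio $q^\star(\cdot\mid h_0)/\hat q(\cdot\mid h_0)$ at its output. The ideal output has law $q^\star$. The real and ideal transcript laws are at distance $\mathrm{TV}(\hat q,q^\star)$, because their likelihood ratio depends only on the output.

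Each block's ratio is at most $e^{2\delta}$, and the ideal committed prefix follows $q^\star$. By Cauchy–Schwarz, the ideal expected number of calls is at most $C(M+n\sqrt\Delta)$.

Cap the calls at $1/\varepsilon$ times this bound, and finish by sampling from $p$ if the cap would be exceeded. By Markov's inequality, the cap changes the ideal output with probability at most $\varepsilon$. Applying the same cap to both processes cannot increase their distance. Hence $\mathrm{TV}(Q,q^\star)\le\varepsilon+\delta\sqrt M/2$. Finally, $M\le2n(1/\ell+\delta)$. ∎

## F Proofs of Theorem 5 and Corollary 1

**The instances.** Let $m=\lfloor n/2\rfloor$. On the first $m$ positions, let $p$ be uniform over the $m$ strings in $\{0,\star\}^m$ with exactly one $\star$. The verifier accepts when the position of $\star$ lies in a hidden nonempty set $J$.

Append independent padding of total entropy $n\gamma-\log m$. With $\lambda=1$, we have $\mathrm{CE}(q^\star)=n\gamma$ and $H(q^\star)\ge n\gamma-\log m\ge n\beta$. Take $\mu$ large enough that $u_{q^\star}\ge0.99$ for every $J$. Given acceptance, the position of $\star$ is uniform on $J$.

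A call *tests* position $j$ if it is made at $0^{j-1}$ or at a prefix with $\star$ in position $j$.

**The window term.** Use the exact potential and $J=\{t\}$. A call testing $j$ has the same answer for all $t>j$. Run the decoder with the same coins on every $t$. For $t<m$, run $t$ agrees with run $m$ up to the first call testing a position $\ge t$.

Suppose run $t$ outputs $\star$ at position $t$. There are two cases.

- No such call precedes the commitment of position $t$. Then run $m$ also puts $\star$ at $t$. This can hold for at most one $t$.
- Such a call occurs while fewer than $t$ tokens are committed. The first one tests a position in $[t,t+\ell-1]$, and run $m$ makes it too. Each call of run $m$ accounts for at most $\ell$ values of $t$.

Each run succeeds with probability at least $0.74$. Taking expectations,
$$
0.74\,(m-1)\le1+\ell\cdot\mathbb E[\text{calls in run }m].
$$
This gives the lower bound $cn/\ell$.

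**The accuracy term.** We may assume $\delta n\ge C$, since otherwise the window term dominates. Put $d=\lceil1/\delta\rceil$ and $L=\lfloor m/d\rfloor-1$. Split the first $dL$ positions into $d$ groups of length $L$. Let $J$ contain the last $d$ of the $m$ positions, together with one independent uniform *hidden* position from each group.

Let $\hat V$ be exact except at the all-zero prefixes $0^j$. There, compute it as if each hidden position were the last of its group. The true pass probability at $0^j$ is $|J\cap(j,m]|/(m-j)$. The substitution raises the numerator by at most one, and only when the numerator is at least $d$. By the first formula in (5), $\hat V$ is $\delta$-accurate.

A call now reveals only whether its tested position lies in $J$. The output must put $\star$ at a hidden position with probability at least $0.99/2-1/4>0.24$. Count the output as one more test, and let $N=\lfloor L/20\rfloor$.

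Given no earlier success, each of the first $N$ tests finds a hidden position with probability at most $2/L$. They find one with total probability at most $0.1$. So the decoder makes at least $N$ calls with probability at least $0.14$, on average over $J$. Since $N\ge c\delta n$, Theorem 5 follows. ∎

**Proof of Corollary 1.** For $\delta=0$, the upper bound comes from one of three decoders:

- that of Theorem 2, when $\gamma\le1$;
- that of Theorem 1, when $\Delta\le1<\gamma$;
- the token-by-token rule, when $\Delta>1$.

For the lower bound, put $\Delta'=\min\{\Delta,\gamma/2,1\}$. Every instance within budgets $(\gamma-\Delta',\gamma)$ is within budgets $(\beta,\gamma)$. Since $\Delta\le\gamma$, the value of $\kappa$ for these tighter budgets is at least $\kappa/\sqrt2$. After enlarging $C$, Theorem 3(a) applies to them and gives $\Omega(n\kappa)$. This holds for every $\delta$, because the exact potential is $\delta$-accurate. Theorem 5 gives $\Omega(n/\ell+n\delta)$, and the larger of the two bounds is at least half their sum.

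Under the additional hypotheses, $\kappa=\sqrt\Delta$. Theorem 4 with $\varepsilon=1/8$ then has error at most $1/4$ and gives the matching upper bound. ∎
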